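# ℓ₁-constrained linear regression: The limits of chaining in the empirical sup-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett, Mendelson and Neeman bound the error of least squares on a set $T\subset\mathbb R^d$ by the $\gamma_2$ functional of $T$ in the empirical sup-norm, and leave open the correct logarithmic factors. We find the worst-case order of this functional for the $\ell_1$ ball and bounded covariates, for all sample sizes $n$ and dimensions $d$. We also show that no isotropic design with bounded covariates does better when $n^\epsilon\le d\le\exp(n^{1-\epsilon})$. For every such design, and every convex body invariant under permutations and sign changes, the functional has the order of $\log n$ times the Gaussian mean width. Consequently, for these designs and $d=n^a$ with $a>1$, their argument proves persistence exactly for radii $o(\sqrt n/\log^{3/2}n)$, even with localization.

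## 1 Introduction

This article concerns the logarithmic factors in model-free error bounds for the lasso. Given independent copies $(X_i,Y_i)_{i=1}^n$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ and a convex, symmetric set $T\subset\mathbb R^d$, let

$$\hat\beta\in\operatorname{argmin}_{\beta\in T}\sum_{i=1}^n(\langle X_i,\beta\rangle-Y_i)^2 .$$

The main example is $T=bB_1^d$, the $\ell_1$ ball of radius $b$. The procedure is *persistent* if its excess risk relative to $T$ tends to zero in probability while $b$ and $d$ grow with $n$. For $d$ polynomial in $n$, Greenshtein and Ritov [4] identified $b=o(\sqrt{n/\log n})$ as the persistence rate in the Gaussian case, and asked what happens for bounded covariates.

Bartlett, Mendelson and Neeman [1] came within logarithmic factors of that rate. All their error bounds pass through one parameter,

$$U_n(T)=\big(\mathbb E\gamma_2^2(T,d_{\infty,n})\big)^{1/2},\qquad d_{\infty,n}(\beta,\beta')=\max_{i\le n}|\langle X_i,\beta-\beta'\rangle|,$$

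where $\gamma_2$ is Talagrand's chaining functional. Using Carl's entropy estimate [3], in the manner of [5, 10], they show [1, Lemma 4.1] that for $X_i\in[-1,1]^d$,

$$\gamma_2(B_1^d,d_{\infty,n})\le C\log^{3/2}n\cdot\log^{1/2}\max\{n,d\}. \tag{1.1}$$

They point out that better admissible sequences should lower the powers of the logarithms without removing them, and that localization offers a further possible gain.

One might hope for a large improvement. In the empirical Euclidean metric, the entropy integral for $B_1^d$ carries an extra $\log n$, and generic chaining removes all of it (see [12]). The majorizing measures of [6] also save logarithms, but they bound the quadratic process through a different quasi-metric and do not evaluate the left side of (1.1). Our first result gives the optimal form of (1.1). Throughout, $m=\min\{n,d\}$.

**Theorem 1.1** *Let $n,d\ge1$ and $\tau=\min\{m,\log(e\max\{n,d\})\}$. Up to absolute constants,*

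$$\sup_{X_1,\dots,X_n\in[-1,1]^d}\gamma_2(B_1^d,d_{\infty,n})\asymp\sqrt\tau\,\log\frac{em}{\tau}.$$

For $n\le d\le\exp(\sqrt n)$ the right side has order $\log n\sqrt{\log d}$. In that range, then, (1.1) can be improved by a factor $\sqrt{\log n}$ and by no more.

A worst-case example leaves open the possibility that $U_n$ is smaller for natural designs, or for the localized sets $bB_1^d\cap rB_2^d$. Our main result excludes both, under the following condition.

**Assumption 1.1** *The vector $X$ is isotropic, that is, $\mathbb E\langle X,\beta\rangle^2=|\beta|^2$ for all $\beta$. Moreover, for some $\kappa>0$, each coordinate satisfies $\mathbb E|X(j)|\ge\kappa$.*

For an isotropic vector, Hölder's inequality gives $\mathbb E|X(j)|\ge(\mathbb EX(j)^4)^{-1/2}$. The assumption therefore covers bounded orthonormal systems, isotropic log-concave measures, and all isotropic vectors with subexponential coordinates. The coordinates need not be independent.

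Call a compact convex set $T\subset\mathbb R^d$ *1-symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector.

**Theorem 1.2** *There are absolute constants $c,C>0$ such that every 1-symmetric $T\subset\mathbb R^d$ has the following properties.*

*(a) If Assumption 1.1 holds and $\nu=m/\log(ed)$ exceeds a constant $\nu_0(\kappa)$, then with probability at least $1-\exp(-c\kappa^2\sqrt{n/\log(ed)})$,*

$$\gamma_2(T,d_{\infty,n})\ge c\kappa^4\,w(T)\log\nu .$$

*(b) For arbitrary $X_1,\dots,X_n\in[-M,M]^d$,*

$$\gamma_2(T,d_{\infty,n})\le CM\,w(T)\sqrt{\log(en)\log(em)} .$$

In particular, suppose that $X$ is isotropic, $\|X\|_\infty\le M$, $n^\epsilon\le d\le\exp(n^{1-\epsilon})$ and $n$ is large. Then, with constants depending only on $M$ and $\epsilon$,

$$U_n(T)\asymp w(T)\log n\qquad\text{for every 1-symmetric }T. \tag{1.2}$$

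This applies to $B_1^d$, to $B_2^d$, to the interpolation bodies $bB_1^d\cap rB_2^d$ of [1, Section 4.1], and to the convex hull of the $k$-sparse unit vectors. For isotropic subgaussian designs, the error of least squares is controlled by Gaussian widths of localized sets [8]. By (1.2), using $U_n$ in their place amounts to dividing the sample size by $\log^2n$.

For subexponential coordinates, the estimate in [1] is $U_n(B_1^d)\le C\log^{3/2}n\log^{3/2}(nd)$. Here the optimal bound has two terms.

**Theorem 1.3** *If $n,d\ge2$ and $\mathbb E\exp(|X(j)|/4)\le2$ for all $j$, then*

$$U_n(B_1^d)\le C\big(\log^2n\sqrt{\log d}+\sqrt{\log n}\,\log d\big).$$

*If $n$ is large and $n\le d\le\exp(\sqrt n)$, some isotropic $X$ in this class attains the bound up to an absolute constant.*

Section 5 draws the statistical conclusions. For every bounded isotropic design with $n^{1+\epsilon}\le d\le\exp(n^{1-\epsilon})$ and $\mathbb EY^2$ bounded, the localized bound of [1] proves persistence if and only if

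$$b=o\Big(\frac{\sqrt n}{\log n\,\sqrt{\log d}}\Big). \tag{1.3}$$

The necessity of (1.3) also holds for the standard Gaussian design, so this argument cannot recover the rate of [4] even there. Our lower bounds concern the parameter $U_n$ and the guarantees derived from it. They do not assert that the estimator fails beyond (1.3).

The closest earlier work on the upper bounds is that of Burstein, Iosevich and Krause [2], who prove sharp restricted isometry estimates by charging corrections at all scales to one relative entropy. We use their idea in Section 3, with a weighted sum of entropies to handle general 1-symmetric sets. The underlying update is that of Kivinen and Warmuth [7], and Zhang [15] used such online updates to bound covering numbers. The resulting square-summability over scales is familiar for uniformly convex bodies [11, 13].

As for lower bounds, Zhang and Zhao [14] recently answered a question of Talagrand. They construct $N$-point subsets of the unit ball of $L_p$, $2<p<\infty$, whose convex hulls have $\gamma_2$ functional larger than $\sqrt{\log N}$ by a factor $(\log N)^{1/4-1/(2p)}$. Those sets are built for the purpose. Theorem 1.2(a) has to find the obstruction inside a given design, about which only first and second moments are known.

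## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The Euclidean norm is $|\cdot|$, and $B_p^d$ is the unit ball of $\ell_p^d$. When the sample is fixed, $\|\beta\|=\max_{i\le n}|\langle X_i,\beta\rangle|$.

**Definition 2.1** [11] *For a subset $S$ of a seminormed space,*

$$\gamma_2(S)=\inf\sup_{t\in S}\sum_{r\ge0}2^{r/2}\operatorname{dist}(t,T_r),$$

*where the infimum runs over the admissible sequences, those with $|T_0|=1$ and $|T_r|\le2^{2^r}$.*

We allow the sets $T_r$ to lie anywhere in the ambient space. Compared with requiring $T_r\subset S$, this changes $\gamma_2$ by a factor of at most 2. It also makes $\gamma_2$ monotone in the set and in the seminorm.

With $\operatorname{rad}S=\sup_{t\in S}\|t\|$, we use the following standard facts.

1. $\gamma_2(S+S')\lesssim\gamma_2(S)+\gamma_2(S')$.
2. $\gamma_2(\bigcup_{i\le N}S_i)\lesssim\max_i\gamma_2(S_i)+\sqrt{\log N}\max_i\operatorname{rad}S_i$.
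3. If $S$ spans at most $k$ dimensions modulo the kernel of the seminorm, then $\gamma_2(S)\lesssim\sqrt k\operatorname{rad}S$. For $d_{\infty,n}$ one may always take $k=m$.
4. If $S$ contains $N$ points at mutual distance at least $h$, then $\gamma_2(S)\gtrsim h\sqrt{\log N}$.

The first two follow by taking sums and unions of admissible sequences and shifting the index. The third is the volumetric bound, and the fourth is the pigeonhole principle.

Both halves of Theorem 1.2 are reduced to Minkowski sums of the sets

$$A_u=B_1^d\cap\frac{e^u}{d}B_\infty^d,\qquad u\ge1 .$$

A *layered set* is a finite sum $S=\sum_\alpha b_\alpha A_{u_\alpha}$ with $b_\alpha\ge0$ and $u_\alpha\ge1$. The *weight* of this representation is $W=\sum_\alpha b_\alpha\sqrt{u_\alpha}$.

For $1\le k\le d$, put $F_k=B_1^d\cap k^{-1}B_\infty^d$ and $u(k)=\log(ed/k)$, so that

$$e^{-1}A_{u(k)}\subset F_k\subset A_{u(k)}. \tag{2.1}$$

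Let $t_1^*\ge\dots\ge t_d^*$ be the ordered moduli of the coordinates of $t$. Set $t^*_{d+1}=0$ and $c_k(t)=k(t_k^*-t_{k+1}^*)$. The next lemma is classical in substance.

**Lemma 2.2** *We have $w(F_k)\gtrsim\sqrt{u(k)}$. If $T$ is 1-symmetric, then $t\in\sum_kc_k(t)F_k\subset T$ for every $t\in T$, and*

$$w(T)\asymp W_*(T):=\max_{t\in T}\sum_kc_k(t)\sqrt{u(k)} .$$

**Proof.** The support function of $F_k$ is $H_k(z)=k^{-1}\sum_{j\le k}z_j^*$. By summation by parts, $\sum_kc_k(t)H_k(z)=\sum_jt_j^*z_j^*$. This is the support function of the convex hull of the signed permutations of $t$, which proves the inclusions.

Take $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates and pick the largest $|g_j|$ in each. This gives $\mathbb EH_k(g)\gtrsim\sqrt{u(k)}$, and hence $w(T)\gtrsim W_*(T)$.

Conversely, let $V=d^{-1}\sum_je^{g_j^2/4}\ge1$, so that $\mathbb EV=\sqrt2$. Jensen's inequality gives $\exp(H_k(g)^2/4)\le(d/k)V$. Thus $H_k(g)^2\le4u(k)(1+\log V)$ for all $k$ at once, and $w(T)\le2W_*(T)\,\mathbb E\sqrt{1+\log V}\lesssim W_*(T)$. ∎

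## 3 Upper bounds for bounded covariates

In this section $X_1,\dots,X_n\in[-1,1]^d$ are fixed. We approximate a point of a layered set by multiplicative corrections of decreasing size, and build an admissible sequence from the records of these corrections.

**Proposition 3.1** *Let $S=\sum_\alpha b_\alpha A_{u_\alpha}$ have weight $W>0$, and put $b=\sum_\alpha b_\alpha$. For every integer $L\ge1$,*

$$\gamma_2(S,d_{\infty,n})\lesssim W\sqrt{L\log(e+nb^2/W^2)}+2^{-L}b\sqrt m .$$

**Proof.** By scaling we may take $b=1$, so that $W\ge1$. Fix $\beta=\sum_\alpha b_\alpha\beta_\alpha$ with $\beta_\alpha\in A_{u_\alpha}$.

Let $\pi$ be the uniform measure on $\{\pm e_1,\dots,\pm e_d\}$. Let $p_\alpha$ put mass $|\beta_\alpha(j)|$ on $\operatorname{sign}(\beta_\alpha(j))e_j$ and spread the remaining mass according to $\pi$. Then $p_\alpha$ has mean $\beta_\alpha$ and density at most $2e^{u_\alpha}+1$ with respect to $\pi$. Its relative entropy therefore satisfies $\mathrm{KL}(p_\alpha\|\pi)\le3u_\alpha$.

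We maintain probability measures $q_\alpha$, initially equal to $\pi$. Write $\bar q_\alpha$ for their means and $y=\sum_\alpha b_\alpha\bar q_\alpha$. At stage $l=1,\dots,L$, as long as there are $i\le n$ and $\zeta\in\{\pm1\}$ with $\zeta\langle X_i,\beta-y\rangle>2^{-l}$, choose such a pair and replace each $q_\alpha$ by the probability measure proportional to

$$q_\alpha(v)\exp(\eta_\alpha\zeta\langle X_i,v\rangle),\qquad\eta_\alpha=2^{-l}\sqrt{u_\alpha}/W .$$

Since $|\langle X_i,v\rangle|\le1$, Hoeffding's lemma shows that this correction lowers $\mathrm{KL}(p_\alpha\|q_\alpha)$ by at least $\eta_\alpha\zeta\langle X_i,\beta_\alpha-\bar q_\alpha\rangle-\eta_\alpha^2/2$. Hence the nonnegative potential

$$\sum_\alpha\frac{Wb_\alpha}{\sqrt{u_\alpha}}\,\mathrm{KL}(p_\alpha\|q_\alpha)$$

drops by at least $2^{-l}\zeta\langle X_i,\beta-y\rangle-4^{-l}/2\ge4^{-l}/2$. Its initial value is at most $3W^2$. Every stage therefore ends, and the numbers $m_l$ of corrections satisfy

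$$\sum_{l\le L}4^{-l}m_l\le6W^2. \tag{3.1}$$

Let $y_l$ be the value of $y$ after stage $l$, with $y_0=0$. Then $\|\beta-y_l\|\le2^{-l}$ for $0\le l\le L$. Let $z_l\in\mathbb Z^n$ be the sum of the vectors $\zeta e_i$ over the corrections of stage $l$, so that $\|z_l\|_1\le m_l$. The record $(z_1,\dots,z_l)$ determines $y_l$ without reference to $\beta$.

Put $\Lambda=\log(e+n/W^2)$ and $\theta=e^{-\Lambda}$. Give each record the mass

$$2^{-l}\prod_{j\le l}\Big(\frac{1-\theta}{1+\theta}\Big)^n\theta^{\|z_j\|_1}.$$

These masses sum to at most one over all records of all lengths $l\ge1$. Define the cost of a record as the binary logarithm of the reciprocal of its mass. Since $\theta\le\min\{1/e,W^2/n\}$, the cost $\chi_l$ of the $l$-th record of $\beta$ satisfies

$$1\le\chi_l\lesssim\sum_{j\le l}(\Lambda m_j+W^2).$$

Let $T_r$ consist of $0$ and the points determined by records of cost at most $2^{r-1}$. This sequence is admissible. If $l$ is the first index with $\chi_l>2^{r-1}$, then $y_{l-1}\in T_r$, so $\operatorname{dist}(y_L,T_r)\le4\cdot2^{-l}$. If there is no such index, then $y_L\in T_r$. By (3.1) and the Cauchy–Schwarz inequality,

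$$\sum_r2^{r/2}\operatorname{dist}(y_L,T_r)\lesssim\sum_{l\le L}2^{-l}\sqrt{\chi_l}\lesssim\sum_{j\le L}2^{-j}\big(\sqrt{\Lambda m_j}+W\big)\lesssim W\sqrt{\Lambda L}.$$

Finally, $S$ is contained in the sum of the set of all points $y_L$ and a ball of radius $2^{-L}$. Facts 1 and 3 finish the proof. ∎

**Proof of Theorem 1.2(b).** We may assume that $M=1$ and $W_*=W_*(T)>0$. Put $R=\lceil\log_2m\rceil$ and decompose $t\in T$ by Lemma 2.2.

The terms with $u(k)>m$ add up to a point of $(W_*/\sqrt m)B_1^d$. By Fact 3, this set has $\gamma_2\lesssim W_*$.

In the other terms, use (2.1) and round $u(k)$ up to a power of 2. Their sum then lies in a layered set $\sum_{\alpha=0}^Rb_\alpha A_{2^\alpha}$ of weight at most $\sqrt2W_*$. Next round each $b_\alpha2^{\alpha/2}$ up to a multiple of $W_*/(R+1)$. The set grows, its weight stays below $3W_*$, and at most $16^{R+1}$ different sets arise as $t$ varies.

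Each of these sets has radius at most $3W_*$. By Proposition 3.1 with $L=\lceil\log(em)\rceil$, each has $\gamma_2\lesssim W_*\sqrt{\log(en)\log(em)}$. The claim follows from Facts 1 and 2 and Lemma 2.2. ∎

**Proof of the upper bound in Theorem 1.1.** If $\tau=m$, use Fact 3. Suppose from now on that $\tau<m$.

If $d\ge n$, then $\tau=\log(ed)$ and $B_1^d=A_\tau$. Apply Proposition 3.1 with $L=\lceil\log(en/\tau)\rceil$, noting that $2^{-L}\sqrt n\le\sqrt\tau$.

If $n>d$, then $\tau=\log(en)$. Put $u=\log(ed/\tau)$. By separating the coordinates larger than $1/\tau$ in modulus, write $\beta\in B_1^d$ as the sum of a $\lfloor\tau\rfloor$-sparse point of $B_1^d$ and a point of $A_u$. There are at most $e^{u\tau}$ supports of size $\lfloor\tau\rfloor$, so the sparse points have $\gamma_2\lesssim\sqrt{u\tau}$ by Facts 2 and 3. Proposition 3.1 with $L=\lceil u\rceil$ gives $\gamma_2(A_u)\lesssim u\sqrt\tau+2^{-u}\sqrt d\lesssim u\sqrt\tau$. ∎

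## 4 The logarithm cannot be avoided

To prove Theorem 1.2(a), we divide part of the sample into blocks and select one observation at random from each block. We then construct a point $\beta\in T$ that tends to be large on the selected observations and small on the others. A good approximation of $\beta$ reveals many of the selections, so it cannot come from a small set. The same $\beta$ will have this property at about $\log\nu$ scales, and each scale contributes a multiple of $w(T)$ to $\gamma_2$.

We may assume that $w(T)>0$ and $\log d\ge2$. Apply Lemma 2.2 and (2.1), and replace $u(k)$ by $\min\{u(k),\frac12\log d\}\ge u(k)/3$. This shows that $T$ contains a layered set with

$$\sum_\alpha b_\alpha A_{u_\alpha}\subset T,\qquad1\le u_\alpha\le\tfrac12\log d,\qquad W=\sum_\alpha b_\alpha\sqrt{u_\alpha}\gtrsim w(T).$$

In this construction $\tau=\log(ed)$. Set

$$L=\lfloor\tfrac14\log_8\nu\rfloor,\qquad B=2^L,\qquad q=\tfrac12(\kappa/160)^2,$$

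and for $1\le s\le L$,

$$k_s=4^s\lceil\tau\rceil,\qquad a_s=(Lk_s)^{-1/2},\qquad h_s=\kappa a_sW/640 .$$

Then $\sum_sk_sa_s^2=1$. Since $\nu\le d$, we have $Ba_L^{-2}=L8^L\lceil\tau\rceil\le2\tau^2d^{1/4}$. For $\nu\ge\nu_0(\kappa)$ it follows that

$$Bd^{-1/2}\le q(\kappa a_L/640)^2\qquad\text{and}\qquad2^{1-qL/4}\le q/4. \tag{4.1}$$

Divide the first $n_1=B\sum_sk_s\le3\nu^{1/4}\tau$ indices into blocks of size $B$, and assign $k_s$ blocks to level $s$. For a block $I$ of level $s$, put $a_I=a_s$. Choose a uniform index $\omega_I\in I$ and a uniform sign $\varepsilon_I$ for every block, independently of each other and of the sample. Define

$$Z=\sum_Ia_I\varepsilon_I\operatorname{sign}(X_{\omega_I})\in\mathbb R^d,$$

where the sign is taken coordinatewise and $\operatorname{sign}0=0$.

Let $\psi_u(x)$ be the point of $[-u/2,u/2]$ nearest to $\sqrt u\,x/10$. For $z\in\mathbb R^d$, let $p^u(z)$ be the probability vector proportional to $(e^{\psi_u(z_j)})_{j\le d}$. Its entries are at most $e^u/d$. Thus $p^u(z)\in A_u$, and $|p^u(z)|\le d^{-1/4}$ when $u\le\frac12\log d$. The random point we use is

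$$\beta=\sum_\alpha b_\alpha\,p^{u_\alpha}(Z)\in T,\qquad|\beta|\le Wd^{-1/4}. \tag{4.2}$$

Call a block $I$ of level $s$ *marked* if $|\langle X_{\omega_I},\beta\rangle|\ge2h_s$ and $|\langle X_i,\beta\rangle|<h_s$ for every other $i\in I$.

**Lemma 4.1** *Each block is marked with probability at least $q$.*

**Proof.** Condition on all the indices $\omega$. Fix a block $I$ of level $s$, and abbreviate $X=X_{\omega_I}$, $\varepsilon=\varepsilon_I$ and $a=a_s$. Write $Z=Z'+a\varepsilon\operatorname{sign}(X)$, where $Z'$ is independent of $(X,\varepsilon)$.

Fix $u\in[1,\frac12\log d]$. Put $p=p^u(Z')$ and $\eta=\sqrt u\,a/10\le1/10$. The increment $\Delta_j=\psi_u(Z_j)-\psi_u(Z'_j)$ satisfies $|\Delta_j|\le\eta$ and $\varepsilon X(j)\Delta_j\ge0$. Hence, with $Q=\sum_jp_je^{\Delta_j}\in[\frac12,2]$,

$$V_u:=\varepsilon\langle X,p^u(Z)\rangle=\frac1Q\Big(\varepsilon\langle X,p\rangle+\sum_jp_j|X(j)|\,|e^{\Delta_j}-1|\Big).$$

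Let $G=\{j:|Z'_j|\le\frac52\sqrt u\}$. If $j\in G$, the truncation in $\psi_u$ is inactive at both $Z_j'$ and $Z_j$, so $|\Delta_j|=\eta$ whenever $X(j)\ne0$. Therefore

$$V_u\ge\frac\eta4\sum_{j\in G}p_j|X(j)|-2|\langle X,p\rangle|,\qquad|V_u|\le4\eta\sum_jp_j|X(j)|+2|\langle X,p\rangle|. \tag{4.3}$$

Given the sample, each $Z'_j$ is a Rademacher sum of variance at most one. By Hoeffding's inequality and the bound $p_j\le e^u/d$,

$$\mathbb E\sum_{j\notin G}p_j\le e^u\cdot2e^{-25u/8}\le\tfrac12 .$$

The pair $(p,G)$ is independent of $X$. Assumption 1.1 thus gives

$$\mathbb E\sum_{j\in G}p_j|X(j)|\ge\frac\kappa2,\qquad\Big\|\sum_jp_j|X(j)|\Big\|_{L_2}\le1,\qquad\|\langle X,p\rangle\|_{L_2}\le d^{-1/4}.$$

By (4.1), $d^{-1/4}\le\kappa a/640\le\kappa\eta/64$. Substituting in (4.3), we obtain $\mathbb EV_u\ge\kappa\eta/16$ and $\|V_u\|_{L_2}\le5\eta$.

Now sum over the layers. The variable $V=\varepsilon\langle X,\beta\rangle=\sum_\alpha b_\alpha V_{u_\alpha}$ satisfies

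$$\mathbb EV\ge\kappa aW/160=4h_s,\qquad\|V\|_{L_2}\le aW/2 .$$

Since $\mathbb EV\le2h_s+\|V\|_{L_2}\Pr(V\ge2h_s)^{1/2}$, it follows that $\Pr(V\ge2h_s)\ge(\kappa/160)^2=2q$.

The other observations in $I$ are independent of $\beta$. By isotropy, (4.2) and Chebyshev's inequality, the probability that one of them has $|\langle X_i,\beta\rangle|\ge h_s$ is at most $BW^2d^{-1/2}/h_s^2$. By (4.1), this is at most $q$. ∎

**Proof of Theorem 1.2(a).** Let $E_s$ be the event that at least $qk_s/2$ blocks of level $s$ are marked. The marked fraction lies in $[0,1]$ and has mean at least $q$, so $\Pr(E_s)\ge q/2$.

Fix the sample, and write $\Pr'$ for probability with respect to the indices $\omega$ and the signs $\varepsilon$ alone. Let $(T_r)$ be any admissible sequence in $\mathbb R^d$. Define $r(s)$ by

$$2^{r(s)}\le qk_sL/4<2^{r(s)+1}.$$

These integers are distinct, and they are nonnegative by (4.1).

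To each $y\in\mathbb R^d$ associate a guess of $\omega_I$, namely the first index maximizing $|\langle X_i,y\rangle|$ over $i\in I$. For a fixed $y$, the guesses are correct independently, each with probability $1/B$. The probability that some $y\in T_{r(s)}$ guesses at least $qk_s/2$ blocks of level $s$ correctly is therefore at most

$$2^{qk_sL/4}\cdot2^{k_s}B^{-qk_s/2}=2^{k_s(1-qL/4)}\le q/4 .$$

On the other hand, if $\|y-\beta\|\le h_s/2$, then $y$ guesses every marked block of level $s$ correctly. Consequently,

$$\Pr{}'\big(\operatorname{dist}(\beta,T_{r(s)})>h_s/2\big)\ge\Pr{}'(E_s)-q/4 .$$

Our choice of parameters gives $2^{r(s)/2}h_s/2\ge c\kappa^2W$ for every $s$. A supremum over $T$ dominates an average over $\beta$, and $(T_r)$ was arbitrary, so

$$\gamma_2(T,d_{\infty,n})\ge c\kappa^2WL\Big(F-\frac q4\Big),\qquad\text{where }F=\frac1L\sum_{s\le L}\Pr{}'(E_s).$$

The variable $F$ depends only on the first $n_1$ observations. It takes values in $[0,1]$ and has mean at least $q/2$, so $\Pr(F\ge3q/8)\ge q/8$. On that event,

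$$\gamma_2(T,d_{\infty,n})\gtrsim\kappa^4WL\gtrsim\kappa^4w(T)\log\nu .$$

The argument applies independently to each of $\lfloor n/n_1\rfloor\ge\sqrt{n/\tau}$ disjoint groups of observations, and one success suffices. The probability that all groups fail is at most $\exp(-q\sqrt{n/\tau}/8)$. ∎

### 4.1 The worst bounded design

When $n$ is much larger than any power of $d$, Theorem 1.2(a) does not reach the order stated in Theorem 1.1. In that range we use an $\ell_1$-sum of copies of the following matrix. The lemma is a special case of known inclusions for random polytopes [9], and we give a direct proof.

**Lemma 4.2** *Let $L\ge1$, $n_0=\sum_{s=1}^L4^s$ and $d_0=128\cdot64^L$. There is an $n_0\times d_0$ sign matrix $\Xi$ such that*

$$\Xi B_1^{d_0}\supset\mathcal R:=\prod_{s=1}^L\big[-2^{-s-2},2^{-s-2}\big]^{4^s}.$$

**Proof.** Let $\xi=(\xi_s)_{s\le L}$ be uniform on $\prod_s\{\pm1\}^{4^s}$. For $\theta$ in the same set, put

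$$f_\theta(\xi)=\prod_s(1+\operatorname{sign}\langle\theta_s,\xi_s\rangle)\in[0,2^L].$$

Then $\mathbb Ef_\theta=1$ and $\mathbb Ef_\theta\xi_s=\mu_s\theta_s$, where $\mu_s=4^{-s}\mathbb E|\langle\theta_s,\xi_s\rangle|\ge2^{-s}/\sqrt3$.

Take $d_0$ independent copies $\xi^j$ as columns. By Hoeffding's inequality, the empirical mean of $f_\theta$, or of one coordinate of $f_\theta\xi$, deviates from its expectation by more than $2^{-L-2}$ with probability at most $2e^{-2n_0}$. There are $2^{n_0}(n_0+1)$ such means, so for some choice of the columns none of them deviates by that much.

Given $z=(z_s)\in\mathbb R^{n_0}$, let $\theta$ be a vector of signs of $z$. Then

$$\frac98\max_j|\langle z,\xi^j\rangle|\ge\frac1{d_0}\sum_jf_\theta(\xi^j)\langle z,\xi^j\rangle\ge\Big(\frac1{\sqrt3}-\frac14\Big)\sum_s2^{-s}\|z_s\|_1 .$$

Thus the support function of $\Xi B_1^{d_0}$ is at least $\frac14\sum_s2^{-s}\|z_s\|_1$, which is the support function of $\mathcal R$. ∎

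**Proof of the lower bound in Theorem 1.1.** Let $\tau$ be as in that theorem, and let $C_0$ be a large absolute constant. We regard the $X_i$ as the rows of a matrix, and set unspecified entries to zero. The case $n=d=1$ is trivial.

Suppose first that $m\le C_0\tau$. Put $k=\min\{m,\lfloor\log_2\max\{n,d\}\rfloor\}\asymp\tau$. If $d\ge n$, let the columns list $\{\pm1\}^k$. If $n>d$, let the rows list $\{\pm1\}^k$, so that the seminorm on $\mathbb R^k$ is the $\ell_1$ norm. In both cases $B_1^d$ contains $2^k$ points at mutual distance at least $1/2$, in the second case by a volume comparison. Fact 4 gives $\gamma_2\gtrsim\sqrt\tau$, as required.

If $d\ge n>C_0\tau$, apply Theorem 1.2(a) to independent random signs, using $w(B_1^d)\gtrsim\sqrt\tau$.

It remains to treat $n>d>C_0\tau$. Put

$$k=\lfloor\tfrac12\log_2n\rfloor\asymp\tau,\qquad L=\Big\lfloor\log_{64}\frac d{128k}\Big\rfloor\asymp\log\frac{ed}\tau .$$

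Take as rows the vectors $(\zeta_1\Xi_i,\dots,\zeta_k\Xi_i)$, where $\Xi_i$ is a row of the matrix in Lemma 4.2 and $\zeta\in\{\pm1\}^k$. This uses $kd_0\le d$ columns and $2^kn_0\le\sqrt n\,d^{1/3}\le n$ rows. The seminorm is

$$\|(\beta_1,\dots,\beta_k)\|=\max_{i\le n_0}\sum_{j\le k}|\langle\Xi_i,\beta_j\rangle| .$$

Let $y_1,\dots,y_k$ be independent and uniform in $\mathcal R$. Choose $\beta_j\in k^{-1}B_1^{d_0}$ with $\Xi\beta_j=y_j/k$, so that $\beta=(\beta_1,\dots,\beta_k)\in B_1^d$.

Write $\delta_s=2^{-s-2}$. For the $4^s$ rows $i$ of level $s$, the vectors $(\langle\Xi_i,\beta_j\rangle)_{j\le k}$ are independent and uniform in $(\delta_s/k)B_\infty^k$. An $\ell_1^k$ ball of radius $\delta_s/(4e)$ occupies at most a fraction $(k/4e)^k/k!\le4^{-k}$ of this cube. Hence $\beta$ lies within distance $\delta_s/(4e)$ of a fixed point with probability at most $4^{-k4^s}$.

Define $r(s)$ by $2^{r(s)}\le k4^s<2^{r(s)+1}$. For every admissible sequence, a union bound gives $\operatorname{dist}(\beta,T_{r(s)})>\delta_s/(4e)$ with probability at least $1/2$. The $r(s)$ are distinct, so averaging over $\beta$ yields

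$$\gamma_2(B_1^d,d_{\infty,n})\gtrsim\sum_{s\le L}\sqrt{k4^s}\,\delta_s\gtrsim L\sqrt k .\qquad∎$$

### 4.2 Subexponential coordinates

The two terms in Theorem 1.3 come from different parts of the design matrix. The first is due to rows whose entries all have order $\log n$, and the second to isolated entries of order $\log d$.

**Proof of Theorem 1.3.** Write the matrix with rows $X_i$ as $\Gamma=\Gamma'+\Gamma''$, where $\Gamma''$ keeps the entries of modulus larger than $8\log n$. Each entry satisfies $\mathbb E\exp(|\Gamma''_{ij}|/8)\le1+2/n$. Since the rows are independent, $S_j=\sum_i|\Gamma''_{ij}|$ satisfies $\mathbb Ee^{S_j/8}\le e^2$. Hence $\|\max_jS_j\|_{L_2}\lesssim\log d$.

Up to a factor of 2, $\gamma_2(B_1^d,d_{\infty,n})$ is the $\gamma_2$ functional in $\ell_\infty^n$ of the set

$$\Gamma B_1^d\subset\Gamma'B_1^d+(\max_jS_j)B_1^n .$$

By Theorem 1.2(b), the first summand contributes at most $C\log^2n\sqrt{\log d}$. For the second, the majorizing measure theorem [11] states that $\gamma_2(S,\ell_2)\asymp w(S)$. It gives $\gamma_2(B_1^n,\ell_\infty)\le\gamma_2(B_1^n,\ell_2)\lesssim\sqrt{\log n}$. Fact 1 now proves the upper bound.

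For the lower bound, suppose first that $\log d\le\log^3n$, so that the first term dominates. Let $X=R\xi$, where $\xi$ is uniform on $\{\pm1\}^d$ and $R$ is independent of $\xi$. Let $R=\frac12\log n$ with probability $n^{-1/4}$. Otherwise let $R$ equal the constant in $[0,1]$ for which $\mathbb ER^2=1$. For large $n$, the vector $X$ is isotropic and $\mathbb Ee^{R/4}\le n^{-1/8}+e^{1/4}\le2$.

With probability at least $1/2$, at least $n^{3/4}/2$ rows have the large value of $R$. Condition on the values of $R$ and apply Theorem 1.2(a) to the sign vectors in those rows. There $\nu\gtrsim n^{1/4}$, so $U_n(B_1^d)\gtrsim\log^2n\sqrt{\log d}$.

Now suppose that $\log d>\log^3n$. Let the coordinates be independent and symmetric with $\Pr(|X(j)|>x)=e^{-\sqrt2x}$. This vector is isotropic and satisfies the moment condition. Put $h=\frac14\log d$. Call a column *good for row $i$* if its $i$-th entry has modulus at least $2h$ and all its other entries have modulus at most $h$.

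For large $n$, a given column is good for a given row with probability at least $d^{-3/4}/2$. Thus every row has a good column with probability at least $1-n\exp(-d^{1/4}/2)\ge1/2$. These $n$ columns are at mutual distance at least $h$ in $\ell_\infty^n$, and Fact 4 gives $U_n(B_1^d)\gtrsim\sqrt{\log n}\log d$. ∎

## 5 Consequences for error rates and persistence

We first recall the localized bound of [1], from which the error rates there are derived. Let $T=bB_1^d$, let $\beta^*$ minimize the risk in $T$, and put $\sigma^2=\mathbb E(\langle X,\beta^*\rangle-Y)^2$. For $x>0$ define

$$K_x=\{t\in2T:\mathbb E\langle X,t\rangle^2\le x\},\qquad v(x)=U_n(K_x)/\sqrt n,$$

$$\phi_n(x)=v(x)\big(x+\sigma^2+\sqrt x\,v(x)+v(x)^2\big)^{1/2},\qquad\Phi_n(\lambda)=c_1\sum_{i\ge0}2^{-i}\phi_n(2^{i+1}\lambda).$$

For a suitable absolute constant $c_1$, Theorems 3.2 and 3.6 of [1] say that the excess risk of $\hat\beta$ is at most $\lambda$ with probability at least $1-2\Phi_n(\lambda)/\lambda$. This guarantee is empty below the level

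$$\lambda_n^*=\inf\{\lambda>0:\Phi_n(\lambda)\le\lambda/2\}.$$

We can now compute that level in terms of

$$\rho=b\,\log n\sqrt{\frac{\log d}{n}} .$$

**Corollary 5.1** *Fix $0<\epsilon<1$, and let $n^{1+\epsilon}\le d\le\exp(n^{1-\epsilon})$, $n\ge2$ and $b>0$.*

*(a) If Assumption 1.1 holds and $n$ is large enough in terms of $\kappa$ and $\epsilon$, then $\lambda_n^*\ge c(\kappa,\epsilon)(\sigma\rho+\rho^2)$.*

*(b) If $\|X\|_\infty\le M$ almost surely, then $\Phi_n(\lambda)\le C(M)\rho(\sqrt\lambda+\sigma+\rho)$ for all $\lambda>0$. In particular, $\lambda_n^*\le C'(M)(\sigma\rho+\rho^2)$.*

**Proof.** Since $F_n\subset B_1^d\cap n^{-1/2}B_2^d$, isotropy gives $K_{2\lambda}\supset\min\{b,\sqrt{\lambda n}\}F_n$. By Lemma 2.2, $w(F_n)\ge c(\epsilon)\sqrt{\log d}$. Also $\nu\ge n^\epsilon/2$. Theorem 1.2(a) therefore yields

$$v(2\lambda)\ge c(\kappa,\epsilon)\min\big\{\rho,\ \sqrt\lambda\,\log n\sqrt{\log d}\big\}.$$

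If $\Phi_n(\lambda)\le\lambda/2$, the first term of the series defining $\Phi_n$ shows that

$$\lambda\ge c_1\big(\sigma v(2\lambda)+v(2\lambda)^2\big).$$

For large $n$, this is impossible when the minimum above is attained at its second entry. The minimum thus equals $\rho$, and (a) follows.

For (b), Theorem 1.2(b) and the inclusion $K_x\subset2T$ give $v(x)\lesssim M\rho$. Hence $\phi_n(x)\le C(M)\rho(\sqrt x+\sigma+\rho)$, and it remains to sum the series. ∎

Suppose that $\mathbb EY^2$ stays bounded. Part (b) gives persistence for bounded covariates when $\rho\to0$, which enlarges the radius in [1, Theorem 1.1] by a factor $\sqrt{\log n}$. Part (a) shows that $\lambda_n^*\to0$ forces $\rho\to0$ for every design satisfying Assumption 1.1 with a fixed $\kappa$. This proves the assertion made at (1.3).

We end by checking that $\lambda_n^*$ really exceeds the error of the estimator. The proof uses the usual separation of the quadratic and linear parts of the excess loss, as in [8].

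**Proposition 5.2** *If $n,d\ge2$, $\|X\|_\infty\le M$ almost surely and $0<\delta<1$, then with probability at least $1-\delta$ the excess risk of $\hat\beta$ is at most*

$$\frac{C(M)}{\delta^2}\Big(\frac{\sigma\rho}{\log n}+\rho^2\Big).$$

**Proof.** Write $P$ and $P_n$ for the true and empirical means, and $f_t=\langle t,\cdot\rangle$. The inequality of [5], stated as Theorem 3.4 in [1], gives

$$\mathbb E\sup_{t\in K_x}|(P-P_n)f_t^2|\lesssim\sqrt x\,v(x)+v(x)^2 .$$

Take $x=C(M)\rho^2/\delta^2$. Since $v(x)\lesssim M\rho$, Markov's inequality shows that the supremum is at most $x/2$ with probability at least $1-\delta/2$. On this event, rescaling $t$ gives $(P-P_n)f_t^2\le(x+Pf_t^2)/2$ for all $t\in2T$.

Let $t=\hat\beta-\beta^*$ and $\xi=\langle X,\beta^*\rangle-Y$. The excess loss $\mathcal L=f_t^2+2\xi f_t$ satisfies $P_n\mathcal L\le0$, and convexity of $T$ gives $Pf_t^2\le P\mathcal L$. Hence

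$$P\mathcal L\le(P-P_n)\mathcal L\le\frac x2+\frac12P\mathcal L+4b\max_{j\le d}|(P-P_n)\xi X(j)| .$$

By symmetrization and Hoeffding's inequality, the expectation of the maximum is at most $CM\sigma\sqrt{\log d/n}$. A second use of Markov's inequality completes the proof. ∎

Thus, for every bounded isotropic design in the range of Corollary 5.1, and whenever $\rho\le\sigma/\log n$, the best guarantee available from $\Phi_n$ exceeds the actual error at fixed confidence by a factor of order at least $\log n$.
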